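\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ptr}{p_{\mathrm{tr}}}
\newcommand{\pte}{p_{\mathrm{te}}}
\newcommand{\Etr}{\E_{\mathrm{tr}}}
\newcommand{\Ete}{\E_{\mathrm{te}}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Reweighting for \\ Covariate Shift under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

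\begin{document}
\maketitle

\begin{abstract}
The standard way to correct covariate shift is to compute weights from unlabeled data and return a weighted average of the training labels. We ask what is lost by choosing the weights without looking at the labels. For estimating the test mean of an arbitrary bounded function to accuracy $\eps$, the loss is quadratic once the model of the shift is only approximately correct. Suppose the log density ratio lies in the unit ball of a reproducing kernel Hilbert space, up to total variation error $c\eps$. Then the best reweighting estimator needs $\Theta(\eps^{-4})$ samples, while a polynomial-time algorithm that uses the labels needs $O(\eps^{-2})$. Reweighting can keep the rate $\eps^{-2}$ only if the error of the model is $O(\eps^2)$. For nearby Gaussians with $D$ parameters and polynomially small $\eps$, the corresponding bounds are $\Theta(D/\eps^2)$ and $O(D/\eps+\eps^{-2})$. The lower bounds are information-theoretic and allow weights of any sign and size.
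\end{abstract}

\section{Introduction}

Under \emph{covariate shift}, training and test inputs follow different distributions $\ptr$ and $\pte$ but are labeled by the same rule. Adil and B\l asiok~\cite{AB} isolated the following problem, \emph{covariate-shifted mean estimation}. An unknown function $f$ takes values in $[-1,1]$ and is otherwise unrestricted. From $n$ samples $(x_i,f(x_i))$ with $x_i\sim\ptr$ and $m$ samples $\tilde x_i\sim\pte$, one must estimate $\E_{x\sim\pte}f(x)$ to within $\eps$. They solve it with $O(d/\eps^2)$ samples for isotropic Gaussians, $O(d^2/\eps^2)$ for general Gaussians, and $O(\eps^{-8})$ when $\ln(\pte/\ptr)$ lies in a reproducing kernel Hilbert space (RKHS).

Apart from a final median that boosts the confidence, each of their algorithms returns
\begin{equation}\label{eq:rew}
Z=\sum_{i=1}^n w_if(x_i),
\end{equation}
with weights computed from the unlabeled points alone. So does kernel mean matching~\cite{KMM}, and so does any other estimator that is linear in the labels, such as a kernel ridge regression fit averaged over the test sample. We call these \emph{reweighting estimators}.

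When $f$ is unrestricted, the whole burden falls on the model for the two distributions, and such a model is rarely exact. If it is wrong by $\eta$ in total variation, the true answer moves by at most $\eta$. One would therefore hope to tolerate $\eta$ of the order of $\eps$. This leads to two questions.
\begin{enumerate}
\item Can a reweighting estimator tolerate this much misspecification with as few samples as an estimator that uses the labels freely?
\item If it cannot, how much misspecification does it take for the two to separate?
\end{enumerate}

\subsection{Related Works}

\paragraph{Optimality of Linear Estimators}
Choosing weights without seeing outcomes is often recommended on principle~\cite{Rubin}, and existing theory suggests that it costs little. In fixed-design Gaussian regression over a convex class, linear estimators of a linear functional are minimax up to a small constant~\cite{Donoho}. Hirshberg, Maleki and Zubizarreta~\cite{HMZ} prove that kernel balancing weights are efficient for the test mean of a smooth function. Linear estimators can fail over nonconvex classes~\cite{CaiLow}, but our class of functions is convex. Chen and Feng~\cite{CF} prove a limitation of nonnegative weights in transfer classification, where the source labels may oppose the target labels. We know of no earlier separation in rate between reweighting and general estimators for the present problem.

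\paragraph{Estimators that Use the Labels}
Doubly robust estimators combine weights with a fit of $f$~\cite{RRZ}. Lee and Ma~\cite{LM} give learning bounds for them under covariate shift, and Wang and Shah~\cite{WS} allow an arbitrary outcome model when the propensity score is sparse logistic. Kim et al.~\cite{Kim} observed that a predictor whose residual is uncorrelated with a class of density ratios transfers to all the corresponding shifts. Vovk's defensive forecasting~\cite{Vovk} produces such residuals for an RKHS. Our upper bounds combine these known ideas with a pilot estimate that withstands misspecification. The lower bounds are the main contribution.

\paragraph{Robust Testing}
Diakonikolas, Kane and Stewart~\cite{DKS} showed that a small perturbation in total variation can give a shifted Gaussian the low-order moments of an unshifted one. This makes the shift hard to detect; see also Canonne et al.~\cite{CHLLN}. We use their hidden-direction construction. Indistinguishability of the data cannot by itself prove our bounds, because an estimator that uses the labels succeeds on the same instances. To exploit linearity, we use a small-ball form of Grothendieck's inequality, in the spirit of Maurey's factorization theorems~\cite{Maurey}.

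\subsection{Our Results}

Our main result answers the first question negatively, with matching bounds.

\begin{theorem}[Informal Statement of Theorems~\ref{thm:aware} and~\ref{thm:kernel}]
Suppose that, up to misspecification $c\eps$, the log density ratio is bounded and has RKHS norm at most $M$. A polynomial-time algorithm solves the problem with $O(M^2/\eps^2)$ samples. In the worst case over kernels, the sample complexity of reweighting is $\Theta(M^2/\eps^4)$.
\end{theorem}

The lower bound holds for every fixed $c>0$, however small. It concerns the number of \emph{test} samples, and it persists when $\ptr$ is known and polynomially many labels are available. The gap is caused by misspecification alone, and we locate the point at which it opens.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:small}]
Let $M=1$ and let the misspecification be $\eta$. If $\eta\le c\eps^2$, reweighting needs only $O(\eps^{-2})$ samples. If $\eps^2\ll\eta\le\eps^{4/3}$, it needs $\Omega(\sqrt\eta/\eps^3)\gg\eps^{-2}$. For every $\gamma>0$ there is $b>0$ such that it needs $\eps^{-4+\gamma}$ samples when $\eta=\eps^{1+b}$.
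\end{theorem}

Thus, with $n$ samples and error of order $n^{-1/2}$, weights tolerate misspecification of order $1/n$, whereas general estimators tolerate $1/\sqrt n$. Finally, the Gaussian sample bounds of~\cite{AB} turn out to be exactly the cost of robust reweighting.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:gauss}]
Let $D=d$ for isotropic Gaussians and $D=d^2$ for general Gaussians, and let $\eps\ge d^{-O(1)}$ be small. If $\ptr$ is Gaussian and $\pte$ is within $c\eps$ of a nearby Gaussian, the sample complexity of reweighting is $\Theta(D/\eps^2)$. An estimator that uses the labels needs only $O(D/\eps+\eps^{-2})$ samples.
\end{theorem}

We do not determine the exact exponent for reweighting when $\eta$ is a power of $\eps$ strictly between $\eps^2$ and $\eps$. Our upper bounds assume stronger overlap than those of~\cite{AB}, and we make no claim about running time in Theorems~\ref{thm:gauss} and~\ref{thm:kernel}.

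\section{Preliminaries}

\paragraph{Notation.} Distributions on the domain $U$ are identified with their densities. As in~\cite{AB}, $\dtv(p,q)=\int|p-q|$, and we use this also for unnormalized functions. We write $\Etr,\Ete$ for averages over $\ptr,\pte$, and $[z]_R$ for $z$ clipped to $[-R,R]$. Functions are measurable and Hilbert spaces are separable. Constants are absolute unless a subscript or the statement says otherwise.

\subsection*{Estimators and Models}

\begin{definition}[Reweighting]
Let $W$ consist of $x_1,\dots,x_n$, $\tilde x_1,\dots,\tilde x_m$ and any internal randomness. A \emph{reweighting estimator} has the form~\eqref{eq:rew}, where $w\in\R^n$ is an arbitrary function of $W$. An estimator is \emph{$\eps$-accurate} on $(\ptr,\pte)$ if $\Pr[|Z-\Ete f|>\eps]\le0.1$ for each fixed $f:U\to[-1,1]$.
\end{definition}

\begin{definition}[Misspecification]\label{def:opt}
In the \emph{kernel model} we are given an RKHS $\cH$ with feature map $\Phi$, where $\|\Phi(x)\|\le1$, and numbers $M,L\ge1$. We set
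\[
\opt=\inf_{\|\theta\|_\cH\le M}\Big\{\dtv(\pte,e^{\theta}\ptr)+\int(|\theta|-L)_+\,(\ptr+\pte)\Big\}.
\]
The second term charges for lack of overlap and vanishes when $M\le L$.

In the \emph{Gaussian models}, $\ptr$ belongs to the family of Gaussians on $\R^d$ with identity covariance ($D=d$), or of all nondegenerate Gaussians ($D=d^2$). Here $\opt$ is the infimum of $\dtv(\pte,q)$ over members $q$ of the family with $\dtv(q,\ptr)\le c_*$, a small absolute constant.

An estimator is \emph{$(\eps,\eta)$-robust} if it is $\eps$-accurate on every pair with $\opt\le\eta$.
\end{definition}

\subsection*{Gaussian Random Variables}

\begin{fact}[Minimum distance estimation~\cite{DL}]\label{fact:md}
For either Gaussian family, given $n$ samples from any distribution $p$, one can select a member $\hat p$ with $\E\,\dtv(\hat p,p)\le3\inf_q\dtv(q,p)+O(\sqrt{D/n})$. The infimum is over the family.
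\end{fact}

\begin{fact}\label{fact:quad}
There are $c,C>0$ such that the following holds for Gaussians $p,p'$ with $\dtv(p,p')\le c$. The function $\ln(p'/p)$ is a polynomial of degree at most two, with $L^2(p)$ norm at most $C\dtv(p,p')$. Every polynomial $P$ of degree at most two satisfies $\|P\|_{L^8(p')}\le C\|P\|_{L^2(p)}$. If $\|P\|_{L^2(p)}\le c$, then $\E_{p'}e^{4|P|}\le C$.
\end{fact}

The first claim follows from the bound $\|\mu\|+\|\Sigma-I\|_F=O(\dtv)$ for $\cN(\mu,\Sigma)$ close to $\cN(0,I)$~\cite{DMR,AAL}. For $p'=p$, the other two are consequences of Gaussian hypercontractivity. They pass to $p'$ by Cauchy--Schwarz, since $\E_p(p'/p)^2=O(1)$.

\subsection*{Concentration and Rademacher Complexity}

\begin{fact}[\cite{Meckes}]\label{fact:conc}
Let $r\ge3$. A $1$-Lipschitz function on the unit sphere of $\R^r$, or on $SO(r)$ with the Frobenius metric, is subgaussian about its mean with variance proxy $O(1/r)$ under the uniform measure.
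\end{fact}

\begin{fact}[\cite{BM}]\label{fact:rad}
The class $\{\theta:\|\theta\|_\cH\le M\}$ has Rademacher complexity at most $M/\sqrt n$. Rademacher complexity is subadditive over sums of classes, and composition with a $B$-Lipschitz function multiplies it by at most $B$. For a class of functions, the expected uniform deviation of empirical means is at most a constant times its Rademacher complexity.
\end{fact}

\section{A Lower Bound for Reweighting Estimators}\label{sec:lower}

In this section we give a general criterion under which reweighting fails. Let $p$ be an atomless distribution and let $v$ be a random index. Let $u_v,f_v:U\to[-1,1]$ be jointly measurable families with $\E_pu_v=\E_pf_v=0$, and put $p_v=(1+u_v)p$. Inner products are taken in $L^2(p)$, and $v'$ denotes an independent copy of $v$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_1\ge3$ with the following property. Suppose that $\ip{u_v}{f_v}\ge C_1\eps$ for all $v$, and that
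\[
\Xi:=\E_{v,v'}\big|(1+\ip{u_v}{u_{v'}})^m-1\big|\le\frac1{100n^2}.
\]
Then no reweighting estimator is $\eps$-accurate on $(p,p)$ and on all pairs $(p,p_v)$.
\end{theorem}

Let $P_0$ be the law of $W$ for the pair $(p,p)$, and let $Z_v=\sum_iw_if_v(x_i)$. Under $P_0$, accuracy says that $Z_v$ is small for most $v$. That is not enough, since the weights might be very large on the rare $v$ that the test sample favors. The next two lemmas exclude this, using the fact that the estimator must be accurate for \emph{all} bounded functions. Their proofs are in Appendix~\ref{app:lower}.

\begin{lemma}[Small-Ball Inequality]\label{lem:groth}
There is $c_0>0$ such that the following holds. For every map $\phi$ from $U$ to the unit ball of a Hilbert space, there is a random function $f:U\to[-1,1]$ such that every finite signed measure $\nu$ with $\sigma:=\|\int\phi\,d\nu\|>0$ satisfies
\[
\Pr_f\Big[\Big|\int f\,d\nu\Big|\le c_0\sigma\Big]\le\frac12 .
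\]
\end{lemma}

\begin{lemma}[Second Moment of the Weights]\label{lem:second}
There is an absolute constant $C_0\ge1$ such that, for every reweighting estimator that is $\eps$-accurate on $(p,p)$, the event
\[
\cG=\big\{W:\ \|w\|^2+\E_vZ_v^2\le C_0^2\eps^2\big\}
\]
has $P_0(\cG)\ge3/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $C_1=3C_0$ and suppose such an estimator exists. Let $P_1$ be the joint law of $(v,W)$ when the pair is $(p,p_v)$. Given $v$, the density of $W$ with respect to $P_0$ is $\Lambda_v=\prod_{i\le m}(1+u_v(\tilde x_i))$, and
\begin{equation}\label{eq:LL}
\E_0(\Lambda_v-1)(\Lambda_{v'}-1)=(1+\ip{u_v}{u_{v'}})^m-1 .
\end{equation}
Hence $|P_1(\cG)-P_0(\cG)|\le\E_0|\E_v\Lambda_v-1|\le\sqrt\Xi\le0.1$.

Define the $n\times n$ matrix $T_{il}=\E_v[(\Lambda_v-1)f_v(x_i)f_v(x_l)]$. The training and test samples are independent and $|f_v|\le1$, so~\eqref{eq:LL} gives $\E_0T_{il}^2\le\Xi$. Thus $\E_0\|T\|_F\le n\sqrt\Xi\le0.1$, and
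\[
\E_1[\one_\cG Z_v^2]=\E_0\big[\one_\cG(\E_vZ_v^2+w^\top Tw)\big]\le1.1\,C_0^2\eps^2 .
\]
By Markov's inequality, $P_1(|Z_v|<2C_0\eps)\ge0.75-0.1-0.275>0.1$. But $\E_{p_v}f_v\ge3C_0\eps$, so for some $v$ the error on $f_v$ exceeds $\eps$ with probability greater than $0.1$.
\end{proof}

\section{Using the Labels}\label{sec:labels}

Algorithm~\ref{alg:main} fits a surrogate $\bar g$ whose residual is nearly orthogonal to a feature map $\Psi$, and averages $\bar g$ over the test sample. It is an averaged online update in the manner of~\cite{Vovk}, and it uses only inner products between features. We analyze it with and without clipping.

\begin{algorithm}[h]
\caption{Covariate shift through a surrogate for $f$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} feature map $\Psi$, link $\psi(z)=[z]_1$ or $\psi(z)=z$, and $n$ samples of each kind
\STATE $S_0=0$
\FOR{$t=1,\dots,n$}
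\STATE $g_t(\cdot)=\psi(\ip{S_{t-1}}{\Psi(\cdot)})$
\STATE $S_t=S_{t-1}+(f(x_t)-g_t(x_t))\Psi(x_t)$
\ENDFOR
\STATE \textbf{Return:} $Z=\frac1n\sum_i\bar g(\tilde x_i)$, where $\bar g=\frac1n\sum_tg_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:online}
Fix a vector $\lambda$, and let $\rho=\ip{\lambda}{\Psi}$ and $\zeta=\dtv(\pte,\rho\,\ptr)$.
\begin{enumerate}
\item[(a)] If $\psi(z)=[z]_1$ and $\Etr\|\Psi\|^2\le1$, then $\E|Z-\Ete f|\le2\zeta+(5\|\lambda\|+1)/\sqrt n$.
\item[(b)] If $\psi(z)=z$ and $\|\Psi\|\le1$ everywhere, then $Z$ is a reweighting estimator and $\E|Z-\Ete f|=O(\zeta\sqrt n+(\|\lambda\|+1)/\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=f(x_t)$, $z=\ip{S_{t-1}}{\Psi(x_t)}$ and $g=\psi(z)$. For either link, $(y-g)z\le(y-g)g$. Therefore
\[
\|S_t\|^2-\|S_{t-1}\|^2\le2(y-g)g+(y-g)^2\|\Psi(x_t)\|^2 .
\]
In case (a) this gives $\E\|S_n\|^2\le5n$. In case (b) the right side is at most $y^2-g^2$, so $\|S_t\|^2+\sum_{s\le t}g_s(x_s)^2\le t$. In particular, $|\bar g|\le\sqrt n$ and $\E\,\Etr\bar g^2\le1$.

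In both cases, $S_n-n\Etr[(f-\bar g)\Psi]$ is a sum of martingale differences with total second moment at most $4n$. Hence $\E\|\Etr[(f-\bar g)\Psi]\|\le5/\sqrt n$. Now
\[
\Ete f-\Ete\bar g=\int(f-\bar g)(\pte-\rho\,\ptr)+\ip{\lambda}{\Etr[(f-\bar g)\Psi]} .
\]
The integral is at most $2\zeta$ in absolute value in case (a), and at most $(1+\sqrt n)\zeta$ in case (b). It remains to add the sampling error $(\E\,\Ete\bar g^2/n)^{1/2}$. This is at most $1/\sqrt n$ in case (a). In case (b) it is at most $(\|\lambda\|/n+\zeta)^{1/2}$, since $|\rho|\le\|\lambda\|$, and $\sqrt\zeta\le\zeta\sqrt n+1/\sqrt n$. With the identity link, every step is linear in the labels.
\end{proof}

Clipping removes a factor $\sqrt n$ from the dependence on $\zeta$, but it destroys linearity. Our lower bounds show that no choice of weights can replace it.

\section{Gaussian Distributions}\label{sec:gauss}

\begin{theorem}\label{thm:gauss}
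Consider either Gaussian model.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for $\eps\le c$, there is an $(\eps,c\eps)$-robust estimator using $O(D/\eps+\eps^{-2})$ samples, and an $(\eps,c\eps)$-robust reweighting estimator using $O(D/\eps^2)$ samples.
\item[(b)] For all $a\ge1$ and $c\in(0,1]$ there are $c',\eps_0,d_0>0$ such that the following holds for $\eps\le\eps_0$ and $d\ge d_0$. Every $(\eps,c\eps)$-robust reweighting estimator with $n\le d^a$ has $m\ge c'D/\eps^2$, even if $\ptr=\cN(0,I)$ is known.
\end{enumerate}
\end{theorem}

If $\eps\ge d^{-a'}$, then (b) with $a=2+2a'$ gives $n+m=\Omega(D/\eps^2)$. Part (a) is proved in Appendix~\ref{app:gauss}. Part (b) uses the following qualitative form of the moment matching in~\cite{DKS}, which is also proved there.

\begin{lemma}[Moment Matching]\label{lem:h}
Let $g\sim\cN(0,1)$. For every integer $k\ge1$ and every $\alpha>0$, there are $H\ge1$ and $h:\R\to[-H,H]$ such that $\E|h(g)-g|\le\alpha$ and $\E[h(g)g^j]=0$ for $0\le j\le k$. If $g,g'$ are jointly Gaussian and standard with correlation $\rho$, then $|\E h(g)h(g')|\le H^2|\rho|^{k+1}$.
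\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
Let $p=\cN(0,I)$ and $\delta=2C_1\eps$. Apply Lemma~\ref{lem:h} with $k=\lceil4a\rceil+5$ and $\alpha=c/(4C_1)$. In each model we choose functions $s_v$ that are standard Gaussian under $p$, and set
\[
u_v=\delta h(s_v),\qquad f_v=\operatorname{sign}(s_v).
\]
For small $\eps$ we have $|u_v|\le1$ and $\ip{u_v}{f_v}\ge\delta(\sqrt{2/\pi}-\alpha)\ge C_1\eps$. We will use two elementary bounds. With $Y=m|\ip{u_v}{u_{v'}}|$, they are
\begin{equation}\label{eq:two}
\Xi\le\E[Ye^Y]\le(\E Y^2\cdot\E e^{2Y})^{1/2},\qquad \E\big|e^{\beta g-\beta^2/2}-1-\beta g\big|\le3\beta^2\quad(\beta\ge0).
\end{equation}
For the second, the squared $L^2$ norm equals $e^{\beta^2}-1-\beta^2\le\beta^4$ when $\beta\le1$, and the $L^1$ norm is at most $2+\beta$ when $\beta>1$.

\emph{Unknown mean.} Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$ and let $s_v=\ip vx$. The Gaussian $\cN(\delta v,I)$ is within $\delta$ of $p$ by Pinsker's inequality. It is within $\alpha\delta+3\delta^2\le c\eps$ of $p_v$ by~\eqref{eq:two}. So $(p,p_v)$ has $\opt\le c\eps$.

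Suppose $m\le d/(8\delta^2H^2)$, and let $\rho=\ip v{v'}$. Then $Y\le d|\rho|^{k+1}/8\le d\rho^2/8$. Since $\sqrt d\,\rho$ is $1$-subgaussian, $\E e^{2Y}\le\sqrt2$ and
\[
\Xi=O_k\big(d^{1-(k+1)/2}\big)=O_k(d^{-2a-1}).
\]
For large $d$ this is at most $1/(100n^2)$, and Theorem~\ref{thm:general} applies.

\emph{Unknown covariance.} Let $r=\lfloor d/2\rfloor$ and write $x=(y,z)\in\R^r\times\R^r$; a leftover coordinate stays standard Gaussian throughout. Let $v$ be a uniform matrix in $SO(r)$, and let $s_v=\ip y{vz}/\|z\|$. Given $z$, this is standard Gaussian.

Let $q_v$ be the Gaussian in which $z\sim\cN(0,I)$ and $y\mid z\sim\cN(\delta vz/\sqrt r,I)$. Then $q_v/p=e^{\beta s_v-\beta^2/2}$ with $\beta=\delta\|z\|/\sqrt r$. We have $\E\beta^2=\delta^2$ and $\E|\beta-\delta|\le\delta\sqrt{2/r}$. Hence $\dtv(q_v,p)\le\delta$, and
\[
\dtv(p_v,q_v)\le\alpha\delta+\delta\sqrt{2/r}+3\delta^2\le c\eps
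\]
for small $\eps$ and large $d$.

Given $z$, the correlation of $s_v$ and $s_{v'}$ is $\xi^\top Q\xi$, where $\xi=z/\|z\|$ and $Q=v^\top v'$ is uniform on $SO(r)$. As a function of $\xi$ it is $2$-Lipschitz, with mean $t/r$, where $t=\operatorname{tr}Q$. By Fact~\ref{fact:conc} and Lemma~\ref{lem:h},
\[
|\ip{u_v}{u_{v'}}|\le C_k\delta^2H^2\big((|t|/r)^{k+1}+r^{-(k+1)/2}\big).
\]
The trace has mean zero and is $\sqrt r$-Lipschitz, so $t$ is $O(1)$-subgaussian. Suppose $m\le c_kr^2/(\delta^2H^2)$. Since $|t|\le r$, we get $Y\le c_kC_k(t^2+1)$, and so $\E e^{2Y}=O(1)$ if $c_k$ is small enough. Therefore $\Xi=O_k(r^{2-(k+1)/2})=O_k(d^{-2a-1})$, and Theorem~\ref{thm:general} applies again.
\end{proof}

\section{Reproducing Kernel Hilbert Spaces}\label{sec:kernel}

We now turn to the kernel model, where the gap is quadratic. Since $\Omega(\eps^{-2})$ samples are needed even without any shift, the following algorithm has the optimal dependence on $\eps$.

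\begin{theorem}\label{thm:aware}
There is a polynomial-time algorithm that uses $2n$ samples of each kind and, for every pair $(\ptr,\pte)$ and every $f:U\to[-1,1]$, satisfies
\[
\E|Z-\Ete f|\le C_L\big(\opt+M/\sqrt n\big).
\]
In particular, it is $(\eps,c_L\eps)$-robust with $O_L(M^2/\eps^2)$ samples.
\end{theorem}

\begin{theorem}\label{thm:kernel}
\leavevmode
\begin{enumerate}
\item[(a)] There is $c>0$ such that every kernel admits an $(\eps,c\eps)$-robust reweighting estimator using $O_L(M^2/\eps^4)$ samples.
\item[(b)] For all $a\ge1$ and $c\in(0,1]$ there are $c',\eps_0>0$ such that, for all $\eps\le\eps_0$ and $M,L\ge1$, some kernel has the following property. Every $(\eps,c\eps)$-robust reweighting estimator with $n\le(M/\eps)^a$ has $m\ge c'M^2/\eps^4$. In particular, taking $a=4$ gives $n+m=\Omega_c(M^2/\eps^4)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:small}
Let $M=L=1$. There are $c,C>0$ such that the following hold for all sufficiently small $\eps$.
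\begin{enumerate}
\item[(a)] Every kernel admits an $(\eps,c\eps^2)$-robust reweighting estimator using $O(\eps^{-2})$ samples.
\item[(b)] If $C\eps^2\le\eta\le\eps^{4/3}$, then for some kernel every $(\eps,\eta)$-robust reweighting estimator has $n+m\ge c\sqrt\eta/\eps^3$.
\item[(c)] For every $\gamma\in(0,1)$ there are $b,\eps_0>0$ such that, if $\eps\le\eps_0$, then for some kernel every $(\eps,\eps^{1+b})$-robust reweighting estimator has $n+m\ge\eps^{-4+\gamma}$.
\end{enumerate}
\end{theorem}

We prove Theorems~\ref{thm:aware} and~\ref{thm:kernel}(b) here, and the rest in Appendix~\ref{app:kernel}. The algorithm of Theorem~\ref{thm:aware} begins with kernel logistic regression, as in~\cite{AB}. Let $\hat\theta$ minimize, to within $n^{-1/2}$ over $\|\theta\|_\cH\le M$, the empirical version of
\[
\cL(\theta)=\Etr\ln(1+e^{\theta})+\Ete\ln(1+e^{-\theta}).
\]
By the representer theorem, this is a finite convex program. The next lemma, also proved in Appendix~\ref{app:kernel}, bounds its \emph{squared} error by the misspecification.

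\begin{lemma}[Pilot Estimate]\label{lem:pilot}
Let $\|\theta\|_\cH\le M$, and let $\eta$ be the value at $\theta$ of the expression in braces in Definition~\ref{def:opt}. Put $\theta_0=[\theta]_L$ and $\tau=[\hat\theta]_L$. Then
\[
\dtv(\pte,e^{\theta_0}\ptr)\le\eta\qquad\text{and}\qquad\E\,\Etr(\tau-\theta_0)^2\le C_L\big(\eta+M/\sqrt n\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
Compute $\tau$ from half of the samples. On the other half, run Algorithm~\ref{alg:main} with clipping and with
\[
\Psi(x)=B^{-1}e^{\tau(x)}\big(1-\tau(x),\,\Phi(x)\big),\qquad B=e^L(L+2).
\]
Then $\|\Psi\|\le1$. For $\theta$ as in Lemma~\ref{lem:pilot}, the vector $\lambda=B(1,\theta)$ has norm at most $2BM$ and gives $\rho=e^\tau(1+\theta-\tau)$. By Taylor's theorem,
\[
|e^{\theta_0}-\rho|\le\tfrac12e^L(\theta_0-\tau)^2+e^L(|\theta|-L)_+ .
\]
So $\E\,\dtv(\pte,\rho\,\ptr)=O_L(\eta+M/\sqrt n)$. Apply Lemma~\ref{lem:online}(a) conditionally on $\tau$, and take the infimum over $\theta$.
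\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(b)]
We use the unknown-mean instances from the proof of Theorem~\ref{thm:gauss}(b), in dimension $d=\lfloor M^2/(2\delta^2)\rfloor$, with the feature map
\begin{equation}\label{eq:phi}
\Phi(x)=\frac{x}{\sqrt{2d}}\,\one[\|x\|^2\le2d].
\end{equation}
The pair $(p,p)$ has $\opt=0$. The function $\theta=\delta s_v\one[\|x\|^2\le2d]$ has RKHS norm at most $\delta\sqrt{2d}\le M$. Chebyshev's inequality gives $\Pr[\|x\|^2>2d]\le2/d$, so
\[
\dtv(p_v,e^\theta p)\le\alpha\delta+\E|\delta s_v-\theta|+\E(e^{\delta s_v}-1-\delta s_v)\le\alpha\delta+\delta\sqrt{2/d}+\delta^2 .
\]
Since $(|\theta|-L)_+\le\theta^2/4$ and $p_v\le2p$, the overlap term is at most $\delta^2$. Thus $(p,p_v)$ has $\opt\le c\eps$ for small $\eps$. Also $d\ge\max(d_0,M/\eps)$ for small $\eps$, so $n\le d^a$. The earlier bound on $\Xi$ and Theorem~\ref{thm:general} now give $m>d/(8\delta^2H^2)=\Omega_{a,c}(M^2/\eps^4)$.
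\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:groth}]
We iterate the Gaussian truncation used in proofs of Grothendieck's inequality. Choose $R$ such that $\E(|g|-R)_+^2\le10^{-4}$ for $g\sim\cN(0,1)$. Let $\phi_0=\phi$. Given $\phi_j$, with coordinates $\phi_{j,l}$ in an orthonormal basis, define
\[
G_j(x)=\sum_lg_{j,l}\,\phi_{j,l}(x),\qquad\phi_{j+1}(x)=100\big(G_j(x)-[G_j(x)]_R\big).
\]
Here the $g_{j,l}$ are independent standard Gaussians, and the series is set to zero where it diverges. We regard $\phi_{j+1}(x)$ as a deterministic vector in the $L^2$ space of the variables $(g_{j,l})_l$. By induction, $G_j(x)$ is a centered Gaussian of variance at most one, so $\|\phi_{j+1}(x)\|\le1$. The processes $G_j$ are independent. Let
\[
f=\frac1{2R}\sum_{j\ge0}2^{-j}[G_j]_R ,
\]
which takes values in $[-1,1]$.

Fix $\nu$ and let $\sigma_j=\|\int\phi_j\,d\nu\|$. This sequence is bounded and $\sigma_0=\sigma>0$, so some $j$ maximizes $4^{-j}\sigma_j$. For this $j$ we have $\sigma_{j+1}\le4\sigma_j$ and $\sigma_j\ge4^j\sigma$.

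Write $\int[G_j]_R\,d\nu=X-X'$, where $X=\int G_j\,d\nu\sim\cN(0,\sigma_j^2)$ and $\|X'\|_{L^2}=\sigma_{j+1}/100\le\sigma_j/25$. For every real $t$,
\[
\Pr[|X-X'-t|\le\sigma_j/4]\le\Pr[|X-t|\le\sigma_j/2]+\Pr[|X'|>\sigma_j/4]\le0.4+0.03<\tfrac12 .
\]
Conditioning on all the other processes, we get $\Pr[|\int f\,d\nu|\le2^{-j}\sigma_j/(8R)]\le1/2$. Since $2^{-j}\sigma_j\ge\sigma$, we may take $c_0=1/(8R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Partition $U$ into $N\ge\max(10n^2,\eps^{-2})$ cells of mass $1/N$, and let $e(x)\in\R^N$ be the indicator vector of the cell of $x$. Apply Lemma~\ref{lem:groth} to
\[
\phi(x)=2^{-1/2}\big((f_v(x))_v,\ e(x)\big),
\]
whose first component lies in the $L^2$ space of $v$. Take the resulting $f$ independent of $W$, and let $\nu=\sum_iw_i\delta_{x_i}-p$. Then $\int f\,d\nu$ is the error of the estimator on $f$.

On the event $\sigma>\eps/c_0$, this error exceeds $\eps$ with conditional probability at least $1/2$. Accuracy and Fubini's theorem therefore give $P_0(\sigma>\eps/c_0)\le0.2$. Since $\E_pf_v=0$,
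\[
2\sigma^2=\E_vZ_v^2+\Big\|\sum_iw_ie(x_i)-\frac{\one}N\Big\|^2 .
\]
Except with probability $0.05$, the $x_i$ lie in distinct cells, and then $\|w\|\le\sqrt2\,\sigma+N^{-1/2}$. The claim follows.
\end{proof}

\section{Proofs from Section~\ref{sec:gauss}}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Let $V$ be the space of bounded functions satisfying the $k+1$ moment conditions. Suppose the identity function is not in the Gaussian $L^1$ closure of $V$. By Hahn--Banach, some bounded $q$ has $\E[q(g)h(g)]=0$ for all $h\in V$, and $\E[q(g)g]\ne0$. A linear functional that vanishes on the common kernel of finitely many functionals is a combination of them. Hence $q$ is a polynomial almost everywhere. Being bounded, it is constant, which contradicts $\E[q(g)g]\neq0$.

For the last claim, expand $h$ in orthonormal Hermite polynomials. Then $\E h(g)h(g')=\sum_{j>k}\hat h_j^2\rho^j$.
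\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
Let $q$ be a Gaussian in the family with $\dtv(q,\ptr)\le c_*$ and $\dtv(q,\pte)\le\eta:=2c\eps$. Put $\xi=\eta+\sqrt{D/n}$, which is as small as we wish for the stated sample sizes and small $c$. By Fact~\ref{fact:md}, $n$ unlabeled samples of each kind give Gaussians $\hat p,\hat q$ that are within $O(\xi)$ of $\ptr$ and $q$ respectively, with probability $0.98$. Condition on this event, and use fresh samples from now on.

All four Gaussians are within $O(c_*)$ of each other. Let
\[
\tau=\ln(\hat q/\hat p),\qquad\Delta=\ln(q/\hat q)-\ln(\ptr/\hat p),
\]
so that $q=e^{\tau+\Delta}\ptr$. Fact~\ref{fact:quad} gives $\|\tau\|_{L^2(\hat p)}=O(c_*)$ and $\|\Delta\|_{L^2(\hat p)}=O(\xi)$. Together with H\"older's inequality, it then gives
\[
\Etr e^{4\tau}=O(1),\qquad\Etr|e^{\tau+\Delta}-e^\tau|=O(\xi),\qquad\Etr|e^{\tau+\Delta}-e^\tau(1+\Delta)|=O(\xi^2).
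\]
By the first two bounds, the weights $w_i=e^{\tau(x_i)}/n$ have expected error $O(\xi)$. This is the claim for reweighting.

For the other estimator, let $T(x)$ list an orthonormal basis, in $L^2(\hat p)$, of the polynomials of degree at most two (at most one in the isotropic model). It has $O(D)$ entries. By Fact~\ref{fact:quad}, the map $\Psi=B^{-1}e^\tau(1,T/\sqrt D)$ satisfies $\Etr\|\Psi\|^2\le1$ for an absolute constant $B$. Moreover, $e^\tau(1+\Delta)=\ip\lambda\Psi$ with $\|\lambda\|=O(1+\xi\sqrt D)$. By Lemma~\ref{lem:online}(a), the expected error is
\[
O\big(\eta+\xi^2+(1+\xi\sqrt D)/\sqrt n\big)=O\big(\eta+D/n+1/\sqrt n\big).
\]
Markov's inequality completes both claims.
\end{proof}

\section{Proofs from Section~\ref{sec:kernel}}\label{app:kernel}

\subsection*{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Where $\theta>L$, we have
\[
|\pte-e^L\ptr|\le(1-e^{L-\theta})\pte+e^{L-\theta}|\pte-e^\theta\ptr|\le(\theta-L)\pte+|\pte-e^\theta\ptr|.
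\]
Where $\theta<-L$, we have $|e^{-L}-e^\theta|\le|\theta|-L$. Integrating gives the first claim.

The logistic loss is $1$-Lipschitz, so $\cL(\theta)\le\cL(\theta_0)+\eta$. By Fact~\ref{fact:rad},
\begin{equation}\label{eq:regret}
\E\cL(\hat\theta)-\cL(\theta_0)\le\eta+O(M/\sqrt n).
\end{equation}
Let $\bar p=\ptr+\pte$, $y=\pte/\bar p$ and $\ell(z)=\ln(1+e^z)$. Then $\cL(\theta)=\int(\ell(\theta)-y\theta)\bar p$, and the integrand is nonnegative. Put $\zeta=|y-\ell'(\theta_0)|$. Since $\zeta\bar p=|\pte-e^{\theta_0}\ptr|/(1+e^{\theta_0})$, we have $\int\zeta\bar p\le\eta$.

Let $\Delta=\hat\theta-\theta_0$, and let $X=\ell(\hat\theta)-\ell(\theta_0)-y\Delta$ be the pointwise excess loss. Choose $c_L>0$ with $\ell''\ge2c_L$ on $[-L-1,L+1]$. By convexity,
\[
X\ge c_L\min(\Delta^2,|\Delta|)-\zeta|\Delta| .
\]
If $\zeta\le c_L/2$, this yields $\frac{c_L}2\min(\Delta^2,1)\le X+\zeta$. If $\zeta>c_L/2$, we use instead that $X\ge-(L+1)$, by nonnegativity of the loss. In both cases,
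\[
\tfrac{c_L}2\min(\Delta^2,1)\le X+O_L(\zeta).
\]
Integrate against $\bar p$, and use~\eqref{eq:regret} and $(\tau-\theta_0)^2\le4L^2\min(\Delta^2,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(a)]
We use a minimum distance estimate with smoothed tests. Let $\mathcal R=\{e^{[\theta]_L}:\|\theta\|_\cH\le M\}$ and $\beta=\eps/100$, and define
\[
\mathcal Q=\{[(r-r')/\beta]_1:r,r'\in\mathcal R\},\qquad\mathcal D(r)=\sup_{q\in\mathcal Q}|\Ete q-\Etr rq| .
\]
Let $\hat r\in\mathcal R$ minimize the empirical version of $\mathcal D$ to within $\beta$. Let $\Gamma$ be the largest difference, over $\mathcal R$, between $\mathcal D$ and its empirical version. Fact~\ref{fact:rad} and the identity $4rq=(r+q)^2-(r-q)^2$ give $\E\Gamma=O_L(M/(\beta\sqrt n))$.

By the first claim of Lemma~\ref{lem:pilot}, some $r_0\in\mathcal R$ has $\dtv(\pte,r_0\ptr)\le\eta:=2c\eps$. Then $\mathcal D(r_0)\le\eta$ and $\mathcal D(\hat r)\le\eta+2\Gamma+\beta$. Taking $q=[(\hat r-r_0)/\beta]_1$, we get
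\[
\Etr|\hat r-r_0|\le\beta+\Etr(\hat r-r_0)q\le2\beta+2\eta+2\Gamma .
\]
On fresh samples, the weights $\hat r(x_i)/n$ thus have expected error at most $3\eta+2\beta+2\E\Gamma+e^L/\sqrt n$. This is below $\eps/10$ for small $c$ and $n=C_LM^2/\eps^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(a)]
As in~\cite{SSS}, we absorb the link function into the kernel. Let $\Psi=e^{-1/2}\bigoplus_{j\ge0}\Phi^{\otimes j}/\sqrt{j!}$. Then $\|\Psi\|\le1$. For $\|\theta\|_\cH\le1$, we have $e^\theta=\ip\lambda\Psi$ with $\lambda=e^{1/2}\bigoplus_j\theta^{\otimes j}/\sqrt{j!}$ and $\|\lambda\|\le e$. Lemma~\ref{lem:online}(b) gives expected error $O(\opt\sqrt n+1/\sqrt n)$. Take $n$ to be a large multiple of $\eps^{-2}$, and then take $c$ small.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:small}(b)}

Here $\Xi$ is not small enough for Theorem~\ref{thm:general}. We instead combine Lemma~\ref{lem:second} with independence across blocks.

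\paragraph{The construction.}
If $s\geq4$ is a power of $4$, then $\R^s$ has $s/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm s^{-1/2}$~\cite{CCKS}.

Let $\delta=C_2\eps$, where $C_2\ge1$ is an absolute constant fixed at the end, and take $C=32C_2^2$. Let $A=4^a$ be the largest power of $4$ with $8A\delta^2\le\eta$, so that $A\ge4$. Let $s$ be the largest power of $4$ with $A\sqrt s\le1/\delta$. Then $A^2s>1/(4\delta^2)$. The assumption $\eta\le\eps^{4/3}$ gives $A^3\le1/(512\delta^2)$, so $s>128A$. Also $A^{5/2}s=\Omega(\sqrt\eta/\eps^3)$. It therefore suffices to rule out $n,m\le A^{5/2}s$.

Let $G$ consist of the vectors of $A$ of the bases and their negatives. For $v,x\in G$, define
\[
b_v(x)=\one[x=v]-\one[x=-v],\qquad u_v(x)=\frac{\ip vx}A-b_v(x),\qquad f_v(x)=\sqrt s\big(\ip vx-b_v(x)\big).
\]
These functions take values in $[-1,1]$ and are odd in both $v$ and $x$. Under the uniform measure on $G$, we have $\E xx^\top=I/s$, and $\ip{b_v}q=q(v)/(As)$ for odd $q$. It follows that $u_v$ is orthogonal to all linear functions, and that
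\begin{equation}\label{eq:mub}
\ip{u_v}{u_{v'}}=-\frac{u_v(v')}{As},\qquad\ip{u_v}{f_v}=\frac{1-1/A}{A\sqrt s}\ge\frac{3\delta}4,\qquad\ip{f_v}{f_{v'}}=\Big(1-\frac2A\Big)\ip v{v'}+\frac{b_v(v')}A .
\end{equation}

Let $J=A^2$, and let $p$ be uniform on $U=[J]\times G\times[0,1]$. The last coordinate only serves to make $p$ atomless. The kernel is $\one[j=j']\ip x{x'}$. For a uniform $\vv\in G^J$, let $u_\vv$ and $f_\vv$ equal $u_{v_j}$ and $f_{v_j}$ on block $j$. The function $\theta$ that equals $\ip{v_j}x/A$ on block $j$ has norm one. Since $|e^\theta-1-\theta|\le\theta^2$, the pair $(p,p_\vv)$ has
\[
\opt\le\frac1{As}+\frac1{A^2s}\le8A\delta^2\le\eta .
\]

\paragraph{The likelihood ratio.}
Let $\Lambda_j(v)$ be the product of $1+u_v(\tilde x_i)$ over the test points in block $j$, and let $\bar\Lambda_j=\E_v\Lambda_j(v)$. Put $\beta=m/(JAs)\le A^{-1/2}$. For independent uniform $v,v'\in G$, put $\kappa=-u_v(v')$. This variable is symmetric, with $|\kappa|\le1$ and $\E\kappa^2\le1/(As)$. By~\eqref{eq:mub},
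\[
\E_0\Lambda_j(v)\Lambda_j(v')=(1+\beta\kappa/m)^m .
\]
Define $P_0$ and $P_1$ as in Section~\ref{sec:lower}. We need three estimates.

\emph{(i) Normalization.} We have $\E e^{\beta\kappa}\le1+\beta^2\E\kappa^2\le1+1/(Js)$. Hence $\operatorname{Var}_0\bar\Lambda_j\le1/(Js)$, and $\min_j\bar\Lambda_j\ge1/2$ except with $P_0$-probability $4/s\le0.01$. Likewise, with independent copies $\kappa_j$ of $\kappa$,
\[
\E_0\Big(\prod_j\bar\Lambda_j\Big)^2=\E\Big(1+\frac\beta m\sum_j\kappa_j\Big)^m\le e^{1/s}.
\]
So the probabilities under $P_0$ and $P_1$ of any event determined by $W$ differ by at most $(e^{1/s}-1)^{1/2}\le0.05$.

\emph{(ii) Tails.} Let $k=a+2$, so that $2^k=4\sqrt A$. For $|u|\le1$ we have $(1+u)^k\le1+ku+2^ku^2$. Hence $\E_0\Lambda_j(v)^k\le\exp(2^k\beta)\le e^4$. Since $16^{2-k}=1/J$, the variable
\[
T=\sum_j\E_v\big[\Lambda_j(v)^2\,\one[\Lambda_j(v)>16]\big]
\]
satisfies $\E_0T\le e^4$.

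\emph{(iii) Means.} For a training point $x_i$ in block $j$, let $\mu_i=\E_v[\Lambda_j(v)f_v(x_i)]$. Then $\E_0\mu_i^2=\E[\ip{f_v}{f_{v'}}(1+\beta\kappa/m)^m]$. Both $\ip{f_v}{f_{v'}}$ and $\kappa$ are odd in $v'$, so only the odd powers of $\kappa$ contribute. The powers from three upward contribute at most $\beta^3\E\kappa^2$. As a function of $v'$, $\kappa$ is orthogonal to linear functions, so~\eqref{eq:mub} gives
\[
\E[\ip{f_v}{f_{v'}}\kappa]=-\frac{\ip{b_v}{u_v}}A\le\frac1{A^2s}.
\]
Thus $\E_0\mu_i^2\le2/(A^{5/2}s)$, and $\E_0\|\mu\|^2\le2$.

\paragraph{Conclusion.}
Suppose the estimator is $(\eps,\eta)$-robust. By Lemma~\ref{lem:second} and (i)--(iii), the event
\[
\mathcal E=\cG\cap\{\min_j\bar\Lambda_j\ge1/2,\ T\le20e^4,\ \|\mu\|^2\le40\}
\]
has $P_1(\mathcal E)\ge0.75-0.01-0.05-0.05-0.05>1/2$.

Fix $W\in\mathcal E$. Write $Z_\vv=\sum_jZ_j(v_j)$, where $Z_j$ collects the training points in block $j$. Under the uniform prior these summands are independent and centered, so $\sum_j\E_vZ_j(v)^2\le C_0^2\eps^2$. Under $P_1$ given $W$, the $v_j$ are still independent, with densities $\Lambda_j/\bar\Lambda_j\le2\Lambda_j$. Therefore
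\[
|\E_1[Z_\vv\mid W]|\le2\|w\|\|\mu\|=O(\eps).
\]
Split $Z_j=Z_j'+Z_j''$, where $Z_j'=Z_j\one[\Lambda_j(v_j)\le16]$. By independence and by Cauchy--Schwarz, respectively,
\[
\operatorname{Var}_1\Big(\sum_jZ_j'\ \Big|\ W\Big)\le32C_0^2\eps^2,\qquad\E_1\Big[\sum_j|Z_j''|\ \Big|\ W\Big]\le2C_0\eps\sqrt T .
\]
Together these bounds give $\E_1[|Z_\vv|\mid W]\le C_3\eps$, for an absolute constant $C_3\ge1$ that does not depend on $C_2$. So $P_1(|Z_\vv|\le2C_3\eps)\ge1/4$. With $C_2=8C_3$, the true mean is at least $6C_3\eps$ by~\eqref{eq:mub}. This contradicts accuracy. \qed

\subsection*{Proof of Theorem~\ref{thm:small}(c)}

We amplify Lemma~\ref{lem:h} by taking tensor powers, and then apply Theorem~\ref{thm:general}. Take $h$ and $H$ from the lemma with $\alpha=1/200$ and $k=\lceil3520/\gamma\rceil$. Let $d$ be a sufficiently large constant depending on $k$ and $H$. Throughout, $\eps$ is sufficiently small in terms of these constants.

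\paragraph{One factor.}
On $\R^d$ with the standard Gaussian measure, and for $v$ uniform on $\{\pm d^{-1/2}\}^d$, let
\[
\sigma_v=\ip vx\,\one[\|x\|^2\le2d],\qquad h_v=h(\ip vx),\qquad e_v=\sigma_v-h_v .
\]
All three have mean zero. For large $d$,
\[
\|e_v\|_1\le\tfrac1{100},\quad\|h_v\|_1\le1,\quad\|\sigma_v\|_1\ge\tfrac12,\quad\|\sigma_v\|_2\le1,\quad\|h_v\|_2,\|e_v\|_2\le2H,\quad|h_v|+|e_v|\le d .
\]
The operator norm of $\E_v[h_v\otimes h_v]$ is at most its Hilbert--Schmidt norm. So for any fixed $q$ with $\|q\|_2\le2H$, Lemma~\ref{lem:h} gives
\begin{equation}\label{eq:onefactor}
\E_v\ip{h_v}q^2\le4H^2\big(\E\ip{h_v}{h_{v'}}^2\big)^{1/2}=O_{k,H}\big(d^{-(k+1)/2}\big).
\end{equation}

\paragraph{The product.}
Let $\ell$ be the largest integer with $d^\ell\le\eps^{-\gamma/20}$, so that $d^\ell\ge\eps^{-\gamma/40}$. On $(\R^d)^\ell$, let $t=\prod_{i\le\ell}\sigma_{v_i}(x_i)$ with independent $v_i$. Substitute $\sigma=h+e$ in each factor and expand. Let $y$ be the sum of the terms that have at least $\ell/2$ factors $h$. Then
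\[
\E y=0,\qquad|y|\le d^\ell,\qquad\|t-y\|_1\le2^\ell10^{-\ell}=5^{-\ell},\qquad\|t\|_1\ge2^{-\ell}.
\]
Let $y'$ be built in the same way from independent indices. Then $\ip y{y'}$ is a sum of at most $4^\ell$ terms, each a product of $\ell$ independent inner products. Every inner product is at most $4H^2$ in absolute value, and~\eqref{eq:onefactor} applies to at least half of them. For large $d$ it follows that
\begin{equation}\label{eq:yy}
\E|\ip y{y'}|\le C_{k,H}^\ell\,d^{-(k+1)\ell/8}\le d^{-k\ell/8}\le\eps^{11}.
\end{equation}

\paragraph{The blocks.}
Let $\beta=2C_1\eps2^\ell$ and $J=\lfloor\beta^{-2}(2d)^{-\ell}\rfloor$, so that $1\le J\le\eps^{-2}$. Let $p$ be the uniform mixture of $J$ disjoint copies of the Gaussian measure on $(\R^d)^\ell$. On each block we use the $\ell$-fold tensor product of the feature map~\eqref{eq:phi}, and different blocks have orthogonal features.

On block $j$, with independent indices, set $u=\beta y_j$, $f=\operatorname{sign}(t_j)$ and $\theta=\beta t_j$. Then $|u|\le\beta d^\ell\le1$, both $u$ and $f$ have mean zero, and
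\[
\ip uf\ge\beta(2^{-\ell}-5^{-\ell})\ge C_1\eps .
\]
Also $\|\theta\|_\cH^2\le J\beta^2(2d)^\ell\le1$. Using $|e^\theta-1-\theta|\le\theta^2$, we get
\[
\opt\le\beta5^{-\ell}+\beta^2\le2C_1\eps2^{-\ell}+\beta^2\le\eps^{1+b},\qquad b=\frac\gamma{80\log_2d}.
\]

Finally, suppose $n,m\le\eps^{-4+\gamma}$. For $d\ge32$,
\[
\frac{m\beta^2}J\,d^{2\ell}\le2m\beta^4(2d)^\ell d^{2\ell}=O(\eps^\gamma d^{4\ell})\le1 .
\]
The variables $Y_j=(m\beta^2/J)|\ip{y_j}{y_j'}|$ are therefore independent and satisfy $Y_j\le\min(1,|\ip{y_j}{y'_j}|)$. By~\eqref{eq:yy},
\[
\Xi\le\E e^{\sum_jY_j}-1\le(1+2\eps^{11})^J-1=O(\eps^9)\le\frac1{100n^2}.
\]
Theorem~\ref{thm:general} completes the proof. \qed

\end{document}
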